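# Sum-Rate Maximization in Cell-less Uplinks With Conjugate Beamforming: Limits of Convexity and a Logarithmic Approximation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weighted sum-rate maximization under per-user power limits in cell-less uplinks. The model has $K$ fully cooperating access points, uncorrelated Rayleigh fading, conjugate beamforming with exact channel knowledge, and rates given by the use-and-then-forget bound. Kuroda and Cavalcante recently solved such problems globally under a convexity assumption on a nonlinear spectral radius function. For $K\ge2$, we show that this assumption fails for almost all channel gains once users outnumber access points, and that the worst-case gain of time sharing is $\Theta(K^{1/4})$. Nevertheless, a convex relaxation approximates the optimum within a factor $O(\log K)$ in polynomial time, for any number of users. This is nearly best possible: over arbitrary gains, a factor $O((\log K)^{1-\varepsilon})$ is NP-hard to achieve. For uniform weights, the factor improves to $2+\varepsilon$, while some constant factor larger than one remains NP-hard.

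## I. Introduction

Power control for the weighted sum rate is NP-hard when the interference coefficients are arbitrary [3]. In cell-less networks, the problem is usually posed with the use-and-then-forget (UatF) bound and treated with local methods [4]. The coefficients are then far from arbitrary: they are moments of the channels and beamformers, and every user interferes with itself. Hence, the general hardness result does not settle the complexity of the cell-less problem.

There is recent evidence that this structure helps. The study in [2] gives conditions for convexity of the rate region. Kuroda and Cavalcante [1] derive a subgradient projection algorithm that converges to a global optimum if a certain spectral radius function is convex. From simulations with three users and four access points, they argue that convexity is typical in cell-less networks. We ask how far their guarantee can be extended.

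### A. The cell-less sum-rate problem and its convexity condition

We consider the basic instance of the uplink model in [1, Sect. IV-A]. Users $n\in\mathcal N:=\{1,\dots,N\}$ transmit to $K$ access points (APs), each with $L$ antennas. The noise power and the per-user power limit are normalized to one. The channels $h_n\sim\mathcal{CN}(0,\operatorname{diag}(\beta_n)\otimes I_L)$ are independent, where $\beta_n\in\mathbb R_+^K\setminus\{0\}$ is the *gain vector* of user $n$. Except in Sect. IV-D, all APs serve all users, and the beamformer of user $n$ is $h_n$.

The variable $\|h_n\|_2^2$ has mean $L\|\beta_n\|_1$ and variance $L\beta_n^{\mathsf T}\beta_n$, and $E|h_l^{\mathsf H}h_n|^2=L\beta_n^{\mathsf T}\beta_l$ for $l\ne n$. Thus, the signal-to-interference-plus-noise ratio (SINR) in the UatF bound is

$$\sigma_n(p)=\frac{Lp_n\|\beta_n\|_1^2}{\beta_n^{\mathsf T}z(p)},\qquad z(p):=\mathbf 1+\sum_{l\in\mathcal N}p_l\beta_l.\tag{1}$$

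Given weights $w\in\mathbb R_{++}^N$, let $\Phi(s):=\sum_nw_n\log(1+s_n)$. The problem is to find

$$\mathrm{OPT}:=\max_{p\in[0,1]^N}\Phi(\sigma(p)).\tag{P}$$

The SINR region is $\mathcal S:=\sigma([0,1]^N)$. The rate region is $\mathcal R:=\{r\in\mathbb R_+^N\mid\mathfrak E(r)\in\mathcal S\}$, where $\mathfrak E(r):=(e^{r_n}-1)_{n\in\mathcal N}$. The set $\mathcal S$ is a level set of a nonlinear spectral radius function $\varrho_G$ (see Fact II.1), and the convergence theorem [1, Theorem III.1] requires the following condition.

**Assumption I.1** ([1, Assumption III.2]). The function $\varrho_G\circ\mathfrak E$ is convex on $\mathbb R_{++}^N$.

### B. Main contributions

Our first objective is to determine how convex the model (1) is. For $K\ge2$, Assumption I.1 holds on a set of gains of positive measure if and only if $N\le K$ (Theorem IV.1). The convex hull of $\mathcal R$ always lies in $(1+K^{1/4})\mathcal R$, and the exponent $1/4$ is optimal (Theorem IV.2).

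Our second and main objective is to determine what can replace global optimality when convexity is not assumed. For every fixed $L$ and $\varepsilon\in(0,1)$, Theorems III.1 and IV.3 and Proposition IV.1 give the following approximation ratios.

| Serving APs | Weights | Achievable in polynomial time | NP-hard |
|---|---|---|---|
| all | arbitrary | $(1+\varepsilon)(6+\log_2K)$ | $O((\log K)^{1-\varepsilon})$ |
| all | uniform | $2(1+\varepsilon)$ | some constant $>1$ |
| $q$ strongest, $q$ fixed | uniform | $2(1+\varepsilon)(1+K/q)$ | $O(K^{1-\varepsilon})$ |

The upper bounds do not depend on the number of users or on the gains. The lower bounds are worst-case statements over all gains, with no geometric path-loss law imposed.

### C. Relation to existing studies

*Convexity of spectral radius functions:* The sufficient condition in [1], [2] rests on Friedland's theorem on inverse M-matrices [6]. It is also known that $s\mapsto\rho(\operatorname{diag}(s)C)$ is convex if $C$ is symmetric and positive semidefinite; see [7, Theorem 4.1], which credits Cairns. That result covers (1) without power limits. Our results measure the effect of per-user limits, which destroy the symmetry.

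*Approximation algorithms:* Spectral radius relaxations of sum-rate problems appear in [8]. For point-to-point links with geometric path loss, Kesselheim [9] obtains a ratio $O(\log N)$. Like that work, we try logarithmically many scales, but we use the Gram structure of (1) in place of geometry. We are not aware of an earlier ratio for Problem (P) that is independent of both $N$ and the gains.

*Hardness of approximation:* Luo and Zhang [3] reduce the independent set problem to sum-rate maximization through strong mutual interference. A positive semidefinite interference matrix cannot have this pattern, so we create conflicts through the power limits instead. The graphs we start from are assembled from known tools [10]–[13], and we claim no novelty for that step.

## II. Mathematical preliminaries

### A. Notation and definitions

Vector inequalities hold entry by entry, $\preceq$ is the semidefinite order, and $\rho$ is the spectral radius. We write $\mathbf 1$ for the all-ones vector and $e_l$ for the $l$th unit vector. For a nonnegative matrix $M$, let $\varrho_M(s):=\rho(\operatorname{diag}(s)M)$. An algorithm has *ratio* $\theta$ if it returns $p\in[0,1]^N$ with $\Phi(\sigma(p))\ge\mathrm{OPT}/\theta$. In statements on complexity, gains and weights are rational and listed explicitly.

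### B. Spectral radius functions for conjugate beamforming

Define

$$t_n:=L\|\beta_n\|_1,\qquad b_n:=\frac{\beta_n}{\sqrt L\,\|\beta_n\|_1},\qquad u:=\sqrt L\,\mathbf 1\in\mathbb R^K,$$

and let $B:=[b_1,\dots,b_N]$ and $C:=B^{\mathsf T}B$. In the variables $y_n:=t_np_n$, (1) becomes

$$\sigma_n=\frac{y_n}{1+(Cy)_n},\qquad 0\le y\le t.\tag{2}$$

Moreover,

$$C\in\mathbb R_+^{N\times N},\qquad B^{\mathsf T}u=\mathbf 1,\qquad\|b_n\|_2\|u\|_2\le\sqrt K.\tag{3}$$

Let $M_l:=C+\mathbf 1e_l^{\mathsf T}/t_l$ for $l\in\mathcal N$. These are the matrices of [1, Example II.1] up to the similarity $\operatorname{diag}(t)$, which changes neither $\varrho_{M_l}$ nor the signs of the entries of $M_l^{-1}$.

**Fact II.1** ([1, Sects. I-A, II-C, III-C, and Appendix B]). Suppose that all gains are positive. Then:

1. The function $\varrho_G=\max_l\varrho_{M_l}$ is continuous and positively homogeneous, and $\mathcal S=\{s\in\mathbb R_+^N\mid\varrho_G(s)\le1\}$.
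2. Assumption I.1 holds if every $M_l$ has an inverse with nonpositive off-diagonal entries.
3. Each $\varrho_{M_l}$ is differentiable at every $s\in\mathbb R_{++}^N$. Its gradient is $\operatorname{diag}(\eta)M_l\xi/(\eta^{\mathsf T}\xi)$, where $\xi$ and $\eta$ are positive right and left Perron vectors of $\operatorname{diag}(s)M_l$.

### C. Independent sets in colored graphs

We denote the independence number of a graph $H$ by $\alpha(H)$. The next lemma is proved in the Appendix.

**Lemma II.1.** For every $\delta\in(0,1)$, there are integers $m_0,D\ge2$ with the following property. Given a Boolean formula $\varphi$ and an integer $j\ge1$, let $m:=m_0^j$. In time polynomial in $|\varphi|$ and $D^j$, one can compute an integer $n_1\ge1$, a graph $H$, and a proper $m$-coloring of $H$ such that:

1. $H$ has at most $m^2n_1$ vertices and maximum degree at most $D^j$;
2. $\alpha(H)\ge mn_1$ if $\varphi$ is satisfiable; and
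3. $\alpha(H)\le2m^\delta n_1$ otherwise.

Let $H$ have vertex set $V$ and a proper coloring $c\colon V\to\{1,\dots,m\}$, so that $\alpha(H)\ge|V|/m$. We write $v\prec v'$ if $v$ and $v'$ are adjacent and $c(v)<c(v')$.

**Lemma II.2.** For $p\in[0,1]^V$, let $\chi_v:=p_v/(1+m^2\sum_{v'\succ v}p_{v'})$. Then $\sum_v\chi_v\le2\alpha(H)$.

*Proof.* If $v\prec v'$, then $\chi_v\chi_{v'}\le p_{v'}/(1+m^2p_{v'})<m^{-2}$. Hence, the vertices with $\chi_v\ge1/m$ form an independent set and contribute at most $\alpha(H)$. The others contribute at most $|V|/m\le\alpha(H)$. ∎

## III. Proposed method

This section gives an algorithm that needs no convexity assumption. We first relax Problem (P), and then convert a relaxed solution into feasible powers.

### A. Relaxation to a convex problem

We impose the interference constraint and the power limits separately:

$$\mathcal Q:=\Big\{s\in\mathbb R_+^N\;\Big|\;s\le t,\ \ T(s):=\sum_{n}s_nb_nb_n^{\mathsf T}\preceq I\Big\}.$$

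This set is compact, convex, and downward closed in $\mathbb R_+^N$. The matrices $T(s)$ and $\operatorname{diag}(s)C$ have the same nonzero eigenvalues, so the last constraint is $\varrho_C(s)\le1$.

**Lemma III.1.** Let $s\in\mathcal Q$ and $S:=\operatorname{diag}(s)$. Then:

1. $CSC\preceq C$.
2. For $\theta>1$, the vector $\zeta:=\sum_{k\ge0}\theta^{-k}(CS)^k\mathbf 1$ satisfies $\zeta=\mathbf 1+CS\zeta/\theta$ and $1\le\zeta_n\le1+\sqrt K/(\theta-1)$.

*Proof.* The first claim follows from $CSC=B^{\mathsf T}T(s)B$. By (3), the vector $(CS)^k\mathbf 1=B^{\mathsf T}T(s)^ku$ is nonnegative, and its $n$th entry is at most $\|b_n\|_2\|u\|_2\le\sqrt K$. Summing over $k\ge1$ proves the second claim. ∎

**Proposition III.1.** We have $\mathcal S\subset\mathcal Q\subset(1+K^{1/4})\mathcal S$.

*Proof.* Let $s\in\mathcal S$ be attained by $y$ in (2). Then $s\le y\le t$ and $SCy\le y$. Since $y$ is positive on the support of $s$, we obtain $\varrho_C(s)\le1$.

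Conversely, let $s\in\mathcal Q$, and apply Lemma III.1 with $\theta=1+K^{1/4}$. Then $\zeta\le\theta\mathbf 1$, so $y:=S\zeta/\theta$ satisfies $y\le s\le t$. Since $\mathbf 1+Cy=\zeta$, its SINR vector is $s/\theta$. ∎

### B. Rounding algorithm and its approximation guarantee

For the sum rate, we can do much better than scaling all users by a common factor.

**Algorithm 1** (with accuracy $\varepsilon>0$).

1. Find $s\in\mathcal Q$ with $(1+\varepsilon)\Phi(s)\ge\max_{\mathcal Q}\Phi$.
2. Set $\zeta:=(I-C\operatorname{diag}(s)/2)^{-1}\mathbf 1$ and $J:=\lceil\log_2(1+\sqrt K)\rceil$.
3. Form the candidates
$$y_n^{(j)}:=s_n\min\{1,2^{-j}\zeta_n\}\quad(j=0,\dots,J),\qquad y_n^\circ:=2\big(\sqrt{1+s_n}-1\big).$$
4. Return $p_n=y_n/t_n$ for the candidate $y$ with the largest weighted sum rate.

**Theorem III.1.** For all $N$, $K$, $L$, and all gains, Algorithm 1 has ratio

1. $(1+\varepsilon)(6+\log_2K)$ for arbitrary weights; and
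2. $2(1+\varepsilon)$ for $w=\mathbf 1$.

These ratios can be attained in time polynomial in the input length and $\log(1/\varepsilon)$.

*Proof.* Every candidate satisfies $y\le s\le t$ and is therefore feasible. By Proposition III.1, $(1+\varepsilon)\Phi(s)\ge\mathrm{OPT}$.

(1) Lemma III.1 with $\theta=2$ gives $1\le\zeta_n\le2^J$ and $Cy^{(j)}\le2^{-j}CS\zeta\le2^{1-j}\zeta$. Hence, under $y^{(j)}$, user $n$ has SINR at least $\phi(2^{-j}\zeta_n)s_n$, where

$$\phi(x):=\frac{\min\{1,x\}}{1+2x}\le1.$$

By concavity, its rate is at least $\phi(2^{-j}\zeta_n)\log(1+s_n)$. For each $n$, there is $j\in\{0,\dots,J-1\}$ with $x:=2^{-j}\zeta_n\in[1,2]$, and then

$$\phi(x)+\phi(x/2)=\frac1{1+2x}+\frac{x}{2+2x}\ge\frac12.$$

Thus, the values of $y^{(0)},\dots,y^{(J)}$ add up to at least $\Phi(s)/2$. The claim follows from $2(J+1)\le6+\log_2K$.

(2) For $a,x\ge0$, expansion verifies the identity

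$$4(1-x)-x\big(2-(a+2)x\big)(1+x+2a)=2(1-x)^2(1+x)+2(1-x-ax)^2+ax^2(1+x).$$

Its right-hand side is nonnegative. Together with $\log\tau\ge1-1/\tau$, this gives

$$\log\Big(1+\frac{2a}{1+x}\Big)-\log(1+a)\ge\frac{a(1-x)}{1+x+2a}\ge\frac{2ax-a(a+2)x^2}{4}.$$

For each $n$, take $a=\sqrt{1+s_n}-1$ and $x=(Cy^\circ)_n$, so that $2a=y_n^\circ$ and $a(a+2)=s_n$. Summing over $n$ shows that the sum rate of $y^\circ$ is at least

$$\tfrac12\Phi(s)+\tfrac14(y^\circ)^{\mathsf T}(C-CSC)y^\circ.$$

The last term is nonnegative by Lemma III.1.

It remains to bound the running time. The set $\mathcal Q$ is a box intersected with a rational linear matrix inequality. It contains $[0,\tau]^N$ for $\tau=\min\{1/N,\min_nt_n\}$. The function $\Phi$ is concave and Lipschitz, and its maximum is at least $\|w\|_1\log(1+\tau)$. Hence, the ellipsoid method [16] performs Step 1 in polynomial time. Square roots may be rounded down because $\mathcal Q$ is downward closed. This rounding and the evaluation of logarithms are absorbed by using $\varepsilon/2$ in Step 1. ∎

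**Remark III.1.** The set $\mathcal Q$ is a level set of the convex order-preserving function $\max\{\varrho_C(s),\max_ns_n/t_n\}$. Therefore, the subgradient projection scheme in [1, Sect. III-B] also converges on the relaxed problem, for all gains.

**Remark III.2.** The bounds in this section use only (2), (3), and $C=B^{\mathsf T}B$. For correlated channels $h_n\sim\mathcal{CN}(0,R_n)$, take $t_n=\operatorname{tr}R_n$, $b_n=R_n/t_n$, and $u=I$, with the trace inner product. All bounds then hold with $KL$ in place of $K$.

## IV. Limits in cell-less networks

### A. The number of users compatible with convexity

**Lemma IV.1.** For positive gains, Assumption I.1 implies that $\varrho_G$ and $\mathcal S$ are convex.

*Proof.* Homogeneity and continuity give $\varrho_G(x)=\lim_{\tau\downarrow0}\tau^{-1}\varrho_G(\mathfrak E(\tau x))$. Thus, $\varrho_G$ is a pointwise limit of convex functions on $\mathbb R_{++}^N$. Continuity extends convexity to $\mathbb R_+^N$. ∎

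**Remark IV.1.** This corrects the comment in [1, Sect. I-A] that $\varrho_G\circ\mathfrak E$ may be convex while $\varrho_G$ is not. The convergence theorem of [1] is unaffected. The lemma concerns convexity of the function, which is a stronger requirement than convexity of the single level set $\mathcal R$.

**Theorem IV.1.** Let $K\ge2$ and $L\ge1$, and regard $(\beta_n)_{n\in\mathcal N}$ as a point of $\mathbb R_{++}^{K\times N}$.

1. If $N\le K$, Assumption I.1 holds on a nonempty open set.
2. If $N>K$, then outside a Lebesgue null set, $\mathcal S$ is nonconvex and Assumption I.1 fails.

*Proof.* (1) Take $\beta_n=\lambda(e_n+\mathbf 1)$. Then $C$ is a fixed positive multiple of $I+(K+2)\mathbf 1\mathbf 1^{\mathsf T}$, whose inverse has negative off-diagonal entries. Since $M_l\to C$ as $\lambda\to\infty$, each $M_l$ has this property for large $\lambda$. The property is open, and Fact II.1(2) applies.

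(2) Switching users off gives a coordinate slice of $\mathcal S$, so we may assume $N=K+1\ge3$. Write $M_1=B^{\mathsf T}A$ with $A:=B+ue_1^{\mathsf T}/t_1$. The columns of $A$ are positive multiples of $\beta_1+\mathbf 1,\beta_2,\dots,\beta_N$. Outside the zero set of a nonzero polynomial in the gains, the following hold:

- any $K$ columns of $A$ are linearly independent;
- $B$ has rank $K$; and
- $C_{12}\ne C_{13}$ (here we use $K\ge2$).

Then $\ker A$ is spanned by a vector $d$ without zero entries, and $\ker B$ by a vector $d'\neq0$. Let $\Omega:=\operatorname{diag}(\omega)$ with $\omega_n:=d_n'/d_n$.

Suppose that $\mathcal S$ is convex. By homogeneity, so is $\varrho_G$. Fix $y$ in the open cone

$$U:=\{y\in\mathbb R_{++}^N\mid y_l/t_l<y_1/t_1\text{ for all }l\ne1\}.$$

Put $f:=M_1y$ and $s(\tau):=\operatorname{diag}(f)^{-1}(y+\tau d)$. For small $|\tau|$, we have $y+\tau d\in U$ and $M_1(y+\tau d)=f$, whereas $M_l(y+\tau d)<f$ for $l\ne1$. Thus, $y+\tau d$ is a Perron vector of $\operatorname{diag}(s(\tau))M_1$, and

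$$\varrho_{M_1}(s(\tau))=1>\varrho_{M_l}(s(\tau))\qquad(l\ne1).$$

Hence, $\varrho_G$ is differentiable at the points of the open segment $s(\tau)$ and constant along it.

The gradient at $s(0)$ is orthogonal to the segment, so by convexity it is a subgradient at every point of the segment. The gradient is therefore constant there. By Fact II.1(3), all the matrices $\operatorname{diag}(s(\tau))M_1$ share a left Perron vector $\eta$. With $Z:=\operatorname{diag}(\eta)\operatorname{diag}(f)^{-1}$, this reads

$$M_1^{\mathsf T}Z(y+\tau d)=ZM_1y.$$

The coefficient of $\tau$ gives $A^{\mathsf T}BZd=0$. Since $A^{\mathsf T}$ is injective, $Zd\in\ker B$, so $Z$ is a nonzero multiple of $\Omega$. In particular, $\Omega$ is nonsingular. The constant term now gives $M_1^{\mathsf T}\Omega y=\Omega M_1y$.

Since $y\in U$ was arbitrary, $\Omega M_1$ is symmetric. Its $(2,3)$ entry gives $\omega_2=\omega_3$. Its $(n,1)$ entries then give $(\omega_1-\omega_2)C_{1n}=\omega_2/t_1\ne0$ for $n=2,3$. This contradicts $C_{12}\ne C_{13}$. Thus, $\mathcal S$ is nonconvex, and Lemma IV.1 completes the proof. ∎

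### B. The distance of the rate region from convexity

Our remaining constructions use groups of identical users. A *group* with parameters $(\gamma_v,N_v)$ consists of $LN_v$ users, each with gain vector $\gamma_v/(LN_v)$. Let $p_v\in[0,1]$ be its mean power. By (1), its mean SINR is

$$s_v=\frac{p_v\|\gamma_v\|_1^2}{N_v\,\gamma_v^{\mathsf T}z},\qquad z=\mathbf 1+\sum_{v'}p_{v'}\gamma_{v'}.\tag{4}$$

Its mean rate is at most $\log(1+s_v)$, with equality if all members use the same power.

The *time-sharing gain* of a network is $\vartheta:=\inf\{\theta\ge1\mid\operatorname{conv}\mathcal R\subset\theta\mathcal R\}$.

**Theorem IV.2.** Every network of the form (1) has $\vartheta\le1+K^{1/4}$. For every $K\ge2$ and $L\ge1$, some network with $LK$ users has $\vartheta\ge(K-1)^{1/4}/10$.

*Proof.* The set $\{r\ge0\mid\mathfrak E(r)\in\mathcal Q\}$ contains $\mathcal R$. It is convex because $\mathfrak E$ is convex in each entry and $\mathcal Q$ is convex and downward closed. For $r$ in this set and $\theta=1+K^{1/4}$, we have $\theta\,\mathfrak E(r/\theta)\le\mathfrak E(r)$. Hence, $\theta\,\mathfrak E(r/\theta)\in\mathcal Q$, and Proposition III.1 gives $r/\theta\in\mathcal R$.

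For the lower bound, let $k:=K-1$ and take two groups:

$$\gamma_1=e_1,\quad N_1=1;\qquad\gamma_2=(\sqrt k,1,\dots,1),\quad N_2=k.$$

Transmitting alone at full power, they obtain $s_1=1/2$ and $s_2=(k+\sqrt k)^2/(k(3k+\sqrt k))\ge1/3$. Time sharing thus gives every user a rate of at least $\frac12\log\frac43$.

For any single power vector, (4) gives $s_1\le1/(1+\sqrt k\,p_2)$ and $s_2\le2p_2$. Hence, $s_1s_2\le2/\sqrt k$, and some user has rate at most $\sqrt2\,k^{-1/4}$. The claim follows from $\log(4/3)/(2\sqrt2)>1/10$. ∎

### C. Hardness of approximation

In the last example, a group that is heard by many APs silences a small group at little cost to itself. We now repeat this effect over many scales.

**Theorem IV.3.** Fix $L\ge1$. Unless $\mathrm P=\mathrm{NP}$, the following hold for Problem (P).

1. For every $\varepsilon\in(0,1)$, no polynomial-time algorithm has ratio $O((\log K)^{1-\varepsilon})$.
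2. There is an absolute constant $\theta_0>1$ such that no polynomial-time algorithm has ratio $\theta_0$, even for $w=\mathbf 1$.

*Proof.* Take the $m$-colored graph $H$ of Lemma II.1, with $\delta$ and $j$ chosen below. Write $\alpha:=\alpha(H)$, and set

$$\Delta:=D^j,\qquad W:=3m^4\Delta^2,\qquad k_v:=W^{c(v)}\quad(v\in V).$$

Note that $k_{v'}\le k_v/W$ whenever $v'\prec v$.

(1) For each vertex $v$, create a block $\mathcal A_v$ of $k_v$ APs and a group with $N_v=k_v$. Let $\gamma_v$ equal $1$ on $\mathcal A_v$, equal $m^2$ on $\mathcal A_{v'}$ for each $v'\prec v$, and vanish elsewhere. Give each member the weight $1/(Lk_v)$. The objective is then the sum of the mean rates of the groups.

On $\mathcal A_v$, the vector $z$ takes the value

$$z_v=1+p_v+m^2\sum_{v'\succ v}p_{v'}\le3m^2\Delta.$$

By the choice of $W$, we have $k_v\le\|\gamma_v\|_1\le2k_v$ and

$$k_vz_v\le\gamma_v^{\mathsf T}z=k_vz_v+m^2\sum_{v'\prec v}k_{v'}z_{v'}\le k_v(z_v+1).$$

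Therefore, (4) yields

$$\frac{p_v}{z_v+1}\le s_v\le\frac{4p_v}{z_v}\le4\chi_v.$$

If only the groups of an independent set transmit, at full power, each has $s_v\ge1/3$. With $\log(4/3)>1/4$ and Lemma II.2, we obtain

$$\alpha/4\le\mathrm{OPT}\le8\alpha.\tag{5}$$

Let $\delta:=\varepsilon/2$ and $\ell:=\log|\varphi|$, which we may assume to be large. Choose the largest $j$ with $m=m_0^j\le\ell/\log\ell$. Then $D^j$ and $W$ are polynomial in $\ell$, so $W^m=e^{O(\ell)}$. The network has $K\le|V|W^m$ APs and $LK$ users. It can thus be constructed in polynomial time, and $\log K=O(\ell)$.

By (5), $\mathrm{OPT}\ge mn_1/4$ if $\varphi$ is satisfiable, and $\mathrm{OPT}\le16m^\delta n_1$ otherwise. Since $m\ge\ell/(m_0\log\ell)$, the quotient $m^{1-\delta}/64$ of these bounds grows faster than $(\log K)^{1-\varepsilon}$. An algorithm with the stated ratio would decide satisfiability.

(2) We replace the weights by auxiliary users that raise the interference floor. For each $v$, create one AP $a_v$ and a block $\mathcal A_v$ of $\Gamma$ further APs, where $\Gamma$ is chosen below. Create two groups of $L$ users each:

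- The *primary* group has mean power $p_v$. Its vector $\gamma_v$ equals $k_v$ at $a_v$ and $m^2k_{v'}$ at $a_{v'}$ for each $v'\prec v$.
- The *auxiliary* group has mean power $\bar p_v$. Its vector equals $k_v$ at $a_v$ and $1$ on $\mathcal A_v$.

All other gains vanish. The vector $z$ equals $1+\bar p_v$ on $\mathcal A_v$ and $k_vx_v$ at $a_v$, where

$$x_v:=k_v^{-1}+p_v+\bar p_v+m^2\sum_{v'\succ v}p_{v'}\le4m^2\Delta.$$

The choice of $W$ gives $k_v\le\|\gamma_v\|_1\le2k_v$ and $k_v^2x_v\le\gamma_v^{\mathsf T}z\le k_v^2(x_v+1)$. The mean SINRs of the two groups therefore satisfy

$$\frac{p_v}{x_v+1}\le s_v\le\frac{4p_v}{x_v}\le4,\qquad\bar s_v=\frac{\bar p_v(\Gamma+k_v)^2}{\Gamma(1+\bar p_v)+k_v^2x_v}.$$

Let $\mu:=1/(20m)$. Choose $\Gamma\ge16$, depending only on $m$ and $\Delta$, so large that $(1+W^m/\Gamma)^2$ and $1+2m^2\Delta W^{2m}/\Gamma$ are at most $e^\mu$. Then

$$\bar s_v\le e^\mu\frac{\Gamma\bar p_v}{1+\bar p_v},\qquad\text{and}\qquad\bar s_v\ge e^{-\mu}\frac\Gamma2\ \text{ if }\bar p_v=1.$$

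Put $\Lambda:=\log(1+\Gamma/2)$. We bound the two mean rates at $v$ in two cases.

- If $\bar p_v\le1/20$, then $1+\bar s_v\le e^\mu(1+\Gamma/20)\le e^\mu(1+\Gamma/2)/5$. Since $1+s_v\le5$, the rates add up to at most $\Lambda+\mu$.
- If $\bar p_v>1/20$, then $s_v\le80\chi_v$, and the rates add up to at most $\Lambda+\mu+80\chi_v$.

For a lower bound, give full power to all auxiliary groups and to the primary groups of a maximum independent set, and switch off the rest. Each auxiliary group has mean rate at least $\Lambda-\mu$, and each active primary group has $s_v\ge1/4$. Using $|V|\mu\le\alpha/20$, $\log(5/4)-1/20>1/6$, and Lemma II.2, we conclude that

$$|V|\Lambda+\alpha/6\le\mathrm{OPT}/L\le|V|\Lambda+161\alpha.$$

Take $\delta=1/2$ and a fixed $j$ with $\sqrt m\ge4000$. Then $m$, $\Delta$, and $\Gamma$ are absolute constants. The quantity $\mathrm{OPT}/L-|V|\Lambda$ is at least $mn_1/6$ if $\varphi$ is satisfiable, and at most $322\sqrt m\,n_1\le mn_1/12$ otherwise. Since $|V|\le m^2n_1$, the two bounds on $\mathrm{OPT}$ differ by a factor of at least $1+1/(12m\Lambda+1)$. Any smaller $\theta_0>1$ proves the claim. ∎

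**Remark IV.2.** Zero gains are not essential. In both reductions, the gains and the numbers $1/\|\beta_n\|_1$ are polynomially bounded. Adding a small inverse-polynomial number to every gain thus changes each SINR by a factor arbitrarily close to one, uniformly in $p$. Hence, Theorem IV.3 also holds for the positive matrices required in [1].

### D. Partial cooperation and estimated channels

Suppose now that each user is served only by its $q$ strongest APs. The simulations in [1] use this rule with $q=2$. Let $\tilde\beta_n$ be $\beta_n$ with all other entries set to zero. The calculation leading to (1) gives

$$\sigma_n(p)=\frac{Lp_n\|\tilde\beta_n\|_1^2}{\tilde\beta_n^{\mathsf T}z(p)},\tag{6}$$

where $z(p)$ still contains the full gain vectors.

**Proposition IV.1.** For the model (6), the following hold.

1. Algorithm 1, applied to $(\tilde\beta_n)_{n\in\mathcal N}$, attains the ratios of Theorem III.1 multiplied by $1+K/q$.
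2. For fixed $q$, $L$, and $\varepsilon\in(0,1)$, a ratio $O(K^{1-\varepsilon})$ is NP-hard to achieve, even for $w=\mathbf 1$.

*Proof.* (1) Let $\tilde z:=\mathbf 1+\sum_lp_l\tilde\beta_l$. Since $\tilde z\le z$, the optimum of the network (1) with gains $\tilde\beta_n$ is an upper bound on that of (6). Every candidate satisfies $\sum_ly_l\le\sum_ls_l=u^{\mathsf T}T(s)u\le LK$. Each discarded entry of $\beta_l$ is at most $\|\tilde\beta_l\|_1/q$, so each entry of $z-\tilde z$ is at most $\sum_ly_l/(Lq)\le K/q$. Thus, $z\le(1+K/q)\tilde z$. Each SINR, and hence each rate, drops by at most this factor.

(2) Given any graph $H$, create $q$ APs and a group of $L$ users for each vertex $v$. Let $\gamma_v$ equal $2$ at the APs of $v$, equal $1$ at the APs of its neighbors, and vanish elsewhere. The mean SINR is

$$s_v=\frac{2qp_v}{1+2p_v+\sum_{v'\sim v}p_{v'}}.$$

Activating a maximum independent set gives $\mathrm{OPT}\ge L\alpha(H)\log(5/3)$.

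For an upper bound, we use the random-order argument behind the Caro–Wei bound. Give each vertex with $p_v>0$ an independent exponential clock of rate $p_v$. The vertices that ring before all their neighbors form an independent set, which contains $v$ with probability $p_v/(p_v+\sum_{v'\sim v}p_{v'})$. Hence, $\sum_vs_v\le2q\alpha(H)$ and $\mathrm{OPT}\le2qL\alpha(H)$.

The claim follows because $K=q|V|$, and approximating $\alpha(H)$ within $|V|^{1-\varepsilon/2}$ is NP-hard [15]. ∎

**Remark IV.3.** Formula (6) also describes full cooperation with minimum mean-square error channel estimates from orthogonal, full-power pilots of length $\tau\ge N$ [5]. Each gain $\beta$ is then replaced by $\tilde\beta=\tau\beta^2/(1+\tau\beta)$. Since $0\le\beta-\tilde\beta\le1/\tau$, we have $\tilde z\le z\le2\tilde z$. The ratios in Theorem III.1 therefore at most double.

## V. Summary

For fully cooperative conjugate beamforming with exact channel knowledge in uncorrelated Rayleigh fading, the convexity assumption of [1] generically fails when $N>K\ge2$. The rate region can then be a factor $\Theta(K^{1/4})$ away from convex. A convex relaxation still gives the ratio $O(\log K)$, and the exponent of $\log K$ cannot be lowered unless $\mathrm P=\mathrm{NP}$. For uniform weights, the approximation threshold lies in $(1,2]$ unless $\mathrm P=\mathrm{NP}$. Its exact value remains open, as does the complexity under geometric path-loss laws.

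## Appendix: Proof of Lemma II.1

We use two known results.

**Fact A.1** ([10]; the nonadaptive verifier with $4k$ free bits). Fix $k\ge1$. From a formula $\varphi$, one can compute in polynomial time a list of $n$ Boolean constraints. Each involves at most $\kappa:=4k+k^2$ variables and has at most $F:=2^{4k}$ satisfying assignments. If $\varphi$ is satisfiable, all constraints can be satisfied together. Otherwise, at most $\nu n$ can, where $\nu:=2^{1-k^2}$.

**Fact A.2** ([14, Ch. 21]). For every $\lambda>0$, there is $d$ such that a $d$-regular multigraph on any given number $n$ of vertices, with normalized adjacency matrix $\mathbf 1\mathbf 1^{\mathsf T}/n+E$ and $\|E\|_2\le\lambda$, can be constructed in time polynomial in $n$.

Such an *expander* has two standard properties.

- (a) If no edge joins two vertex sets $X$ and $Y$, then $|X||Y|/n\le\lambda\sqrt{|X||Y|}$. Hence, one of them has at most $\lambda n$ elements.
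- (b) Let $X_1,\dots,X_j$ each have at most $\mu n$ elements. At most a fraction $(\mu+\lambda)^j$ of the walks $(i_1,\dots,i_j)$ satisfy $i_h\in X_h$ for all $h$. Indeed, each $X_h\times X_{h+1}$ block of the normalized adjacency matrix has norm at most $\mu+\lambda$, so the fraction is at most $\mu(\mu+\lambda)^{j-1}$.

Choose $k$ with $4k\le\delta(k^2-3)$, and set $m_0:=2^{k^2-3}$ and $\lambda:=\nu/\kappa$. Then $F\le m_0^\delta$ and $3\nu m_0\le1$.

*Step 1: a sparse conflict graph* (after [11], [13]). For each variable, place an expander on the constraints that contain it. The vertices of $H_0$ are the pairs of a constraint and one of its satisfying assignments. Join two distinct vertices if they belong to the same constraint. Also join them if they disagree on a variable and their constraints are adjacent in the expander of that variable. The degree is at most $\Delta_0:=F(1+\kappa d)$.

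If $\varphi$ is satisfiable, some independent set contains one vertex of every constraint. Otherwise, consider any independent set. For each variable, discard the members that assign it the less frequent value. By (a), at most $\lambda\kappa n=\nu n$ members are discarded in total. The remaining members are consistent, so there are at most $\nu n$ of them. Hence, $\alpha(H_0)\le2\nu n$.

*Step 2: amplification* (after [12]). Place an expander on all $n$ constraints. It has $n_1:=nd^{j-1}$ walks with $j$ vertices, counted with multiplicity. A vertex of $H_1$ consists of such a walk and, for each position, a vertex of $H_0$ that belongs to the constraint at that position. Two vertices are adjacent if their entries at some position are adjacent in $H_0$. Thus, $H_1$ has at most $F^jn_1$ vertices and degree at most $j\Delta_0(dF)^{j-1}$.

If $\varphi$ is satisfiable, then $\alpha(H_1)\ge n_1$. Any independent set of $H_1$ contains at most one vertex per walk, and its entries at each position form an independent set of $H_0$. If $\varphi$ is unsatisfiable, (b) with $\mu=2\nu$ therefore gives $\alpha(H_1)\le(3\nu)^jn_1\le n_1/m$.

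*Step 3: coloring.* Let $H$ have the vertices $(v,i)$, where $v\in V(H_1)$ and $i\in\{1,\dots,m\}$. Join $(v,i)$ and $(v',i')$ if $v$ and $v'$ are adjacent and $i\ne i'$. The index $i$ is a proper coloring. There are at most $mF^jn_1\le m^2n_1$ vertices, and the degree is at most $D^j$ for $D:=2m_0\Delta_0dF$. The construction takes time polynomial in $n$ and $D^j$.

Given an independent set of $H$, the vertices of $H_1$ that occur in it with at least two indices form an independent set of $H_1$. Hence,

$$m\,\alpha(H_1)\le\alpha(H)\le|V(H_1)|+m\,\alpha(H_1).$$

This gives $\alpha(H)\ge mn_1$ in the satisfiable case, and $\alpha(H)\le(F^j+1)n_1\le2m^\delta n_1$ otherwise. ∎
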